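\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}

\begin{document}

\title[Stable classical solutions and hidden convexity]{Stable classical solutions of Hamilton--Jacobi--Bellman equations come from hidden convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that hidden convexity is necessary and sufficient for the stable existence of global in time classical solutions to first order Hamilton--Jacobi--Bellman equations with smooth confining Tonelli data. The absence of shocks survives small perturbations if and only if, on each ball and for all horizons at once, the value function is the restriction of the value function of an autonomous, uniformly convex problem in finitely many more variables. The new variables can be taken to be monomials in the state.
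\end{abstract}

\maketitle

\section{Introduction}

Given $L:\R^d\times\R^d\to\R$ and $G:\R^d\to\R$, set $H(x,p):=\sup_v\{p\cdot v-L(x,v)\}$ and consider the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
\pa_t u+H(x,\pa_x u)=0, & (t,x)\in(0,\infty)\times\R^d,\\
u(0,x)=G(x), & x\in\R^d.
\end{array}
\right.
\end{equation}
Here $t$ is the time that remains, so $u(T-t,x)$ solves the terminal value problem with horizon $T$. By the solution we always mean the value function
\begin{equation}\label{eq:value}
u(t,x):=\inf_{\gamma(t)=x}J_t(\gamma),\qquad J_t(\gamma):=G(\gamma(0))+\int_0^tL(\gamma,\dot\gamma)\dd s .
\end{equation}
Throughout the paper we assume the following.
\begin{enumerate}
\item[(A1)] $L$ and $G$ are $C^\infty$, $\pa_{vv}L$ is positive definite, and $L(x,v)/|v|\to\infty$ as $|v|\to\infty$, locally uniformly in $x$.
\item[(A2)] For some $\varphi\in C^\infty(\R^d)$ and $a>0$, the functions $L(x,v)+\nabla\varphi(x)\cdot v-a(|x|+|v|)$ and $G+\varphi$ are bounded below.
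\end{enumerate}
These are the Tonelli condition and a confinement condition. Neither involves convexity in $x$.

\medskip

The function $u$ usually develops shocks. The classical exception is the fully convex case, in which $G$ is convex and $L$ is jointly convex, or equivalently $H$ is concave-convex (see \cite{Roc70,CS04,Goe05}). Bansil and M\'esz\'aros \cite{BM24} observed that this convexity can be hidden. The canonical transformation $(x,p)\mapsto(x,p-\alpha x)$ replaces the data by $L_\alpha=L+\alpha x\cdot v$ and $G_\alpha=G+\frac\alpha2|x|^2$, which may be convex although $(L,G)$ are not. This gave new classes of global classical solutions. It also raises the converse question: when \eqref{eq:HJ} has a global classical solution, is there always a convex problem behind it?

We prove that the answer is yes exactly when the absence of shocks is stable, provided that the canonical transformation may increase the dimension. We write $B_R$ for the open ball of radius $R$ about the origin, and $K_R:=\bar B_R\times\bar B_R$. A smooth function is called \emph{uniformly convex} if its Hessian lies between two positive multiples of the identity.

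\begin{defin}
The data $(L,G)$ are \emph{stably classical} if for every $R>0$ there is $\eps>0$ such that the value function of $(L+V,G+W)$ is $C^1$ on $(0,\infty)\times B_R$ for all $V,W\in C^\infty(\R^d)$ with $\|V\|_{C^2},\|W\|_{C^2}<\eps$.

A \emph{convex lifting of radius $R$} consists of a smooth embedding $\psi:\R^d\to\R^N$ and uniformly convex functions $\cL:\R^N\times\R^N\to\R$ and $\cG:\R^N\to\R$ such that
\begin{equation}\label{eq:lift1}
L(x,v)=\cL(\psi(x),D\psi(x)v),\qquad G(x)=\cG(\psi(x))\qquad\text{for all }(x,v)\in K_R,
\end{equation}
and such that the value function $U$ of $(\cL,\cG)$ satisfies
\begin{equation}\label{eq:lift2}
u(t,x)=U(t,\psi(x))\qquad\text{for all }t\ge0,\ |x|\le R.
\end{equation}
\end{defin}

The essential requirement is \eqref{eq:lift2}. The convex problem is unconstrained, and yet its curves gain nothing by leaving $\psi(\R^d)$, whatever the horizon. When the minimizer in \eqref{eq:value} is unique, we denote it by $\gamma_{t,x}$. Our main result is the following.

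\begin{thm}\label{thm:main}
Under \textup{(A1)} and \textup{(A2)} the following are equivalent.
\begin{enumerate}
\item[(i)] The data $(L,G)$ are stably classical.
\item[(ii)] $u\in C^\infty([0,\infty)\times\R^d)$, and for every $R>0$ there are $C,\mu>0$ such that
\[
|\pa_x\gamma_{t,x}(s)|\le Ce^{-\mu(t-s)}\qquad\text{for all }0\le s\le t,\ |x|\le R.
\]
\item[(iii)] For every $R>0$ there is a convex lifting of radius $R$.
\item[(iv)] For every $R>0$ there are $n\in\mathbb N$ and a convex lifting of radius $R$ whose embedding is $\psi_n(x):=(x^{\mathbf m})_{1\le|\mathbf m|\le n}$, the list of all nonconstant monomials of degree at most $n$.
\end{enumerate}
\end{thm}

In terms of canonical transformations and verification functions, this has the following consequences.

\begin{cor}\label{cor:main}
Let $(L,G)$ be stably classical and let $R>0$. Then there is $n$ with the following properties.
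\begin{enumerate}
\item There are a smooth concave-convex Hamiltonian $\mathcal H(X,P)$ and an embedding $\Psi(x,p)=(\psi_n(x),P(x,p))$ such that $\Psi^*(P\cdot\mathrm dX)=p\cdot\mathrm dx$ and $H=\mathcal H\circ\Psi$ on $K_R$.
\item For every $t>0$ and $|x|\le R$ there is a smooth function $S(s,y)$, polynomial of degree at most $n$ in $y$, which equals $u$ along $\gamma_{t,x}$ and satisfies
\[
\pa_sS+q\cdot\pa_yS\le L(y,q),\qquad S(0,y)\le G(y)\qquad\text{for }s\in[0,t],\ (y,q)\in K_R.
\]
\end{enumerate}
\end{cor}

Already for one-dimensional mechanical systems, stability cannot be dropped, the extra dimensions are needed, and the degree has no universal bound.

\begin{prop}\label{prop:ex}
Let $d=1$, $n\ge2$, $0<a_1<\dots<a_n<1$ and $\sigma\ge0$. Set
\[
g(x):=x\Big(\sigma+\prod_{j=1}^n(x-a_j)^2\Big),\qquad L(x,v):=\frac{v^2+g(x)^2}{2},\qquad G(x):=\int_0^xg .
\]
Then $u(t,x)=G(x)$ is a global classical solution, and the data are stably classical if and only if $\sigma>0$. For small $\sigma>0$, no change of the variable $x$, combined with the addition of a term $\varphi'(x)v$, makes $L$ convex. Moreover, no convex lifting of radius $2$ has a polynomial embedding of degree at most $n$.
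\end{prop}

\begin{rmk}
The transformation of \cite{BM24} is a degenerate lifting of degree two. Indeed, \eqref{eq:lift1} and \eqref{eq:lift2} hold with $\psi(x)=(x,\frac12|x|^2)$, $\cL(X,Y)=L_\alpha(X',Y')-\alpha Y''$ and $\cG(X)=G_\alpha(X')-\alpha X''$, where $X=(X',X'')\in\R^d\times\R$. The momentum conjugate to the extra variable is the constant $-\alpha$. In Theorem \ref{thm:main} the extra momenta are allowed to move along characteristics.
\end{rmk}

\begin{rmk}
The closest earlier converse that we know is due to Zeidan \cite{Zei83}. She showed that the Jacobi condition yields a canonical transformation making the Hamiltonian locally concave-convex. That transformation depends on time and works near one extremal on one bounded interval. Caroff and Frankowska \cite{CF96} relate shocks to conjugate points and Riccati equations along characteristics. In another direction, very general control problems, with or without shocks, have an exact relaxation to an infinite dimensional linear program \cite{Vin93}. Its finite dimensional truncations converge asymptotically \cite{LHPT08,KHJ16}, and for smooth value functions there are exact sum-of-squares representations whose embedding may be infinite dimensional \cite{BCRB21}. The lifting in Theorem \ref{thm:main} is exact, finite dimensional, autonomous and independent of the horizon. Since it is also smooth and uniformly convex, it detects regularity.
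\end{rmk}

We add some comments on the scope of the result and on the ideas that we borrow.
\begin{itemize}
\item The theorem is global in time and local in space: $n$, $\cL$ and $\cG$ may depend on $R$. It is an existence result, and we do not estimate $n$.
\item The perturbations in (i) depend neither on time nor on velocity, so they cannot follow a given trajectory. We replace such an argument by a degree argument, which produces an optimal steady state. The implication (i)$\Rightarrow$(ii) is in the spirit of Ruggiero's theorem \cite{Rug91} that, on a closed manifold, metrics robustly free of conjugate points have Anosov geodesic flow. We use standard estimates from weak KAM and turnpike theory \cite{Fat08,TZ25}, and the quadratic storage functions of Willems \cite{Wil71}.
\item The main step is (ii)$\Rightarrow$(iv). We construct strict verification functions in the sense of Krotov \cite{Kro96} that depend on the trajectory only through its current position and velocity. They are smoothed much as in \cite{FS04}. The final convex extension is a variant of results of Ghomi \cite{Gho01} and Yan \cite{Yan14}, and we include its proof.
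\end{itemize}

\medskip

Section \ref{sec:traj} studies optimal trajectories and proves (i)$\Rightarrow$(ii). Section \ref{sec:lift} proves (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(i), followed by Corollary \ref{cor:main} and Proposition \ref{prop:ex}. The implication (iv)$\Rightarrow$(iii) is trivial.

\section{Stable classical solutions from the perspective of optimal trajectories}\label{sec:traj}

A \emph{minimizer} is an optimal curve in \eqref{eq:value}. A Lipschitz curve $\eta$ is \emph{$R$-bounded} if $(\eta,\dot\eta)\in K_R$ almost everywhere. Constants $c,C>0$ may depend on the data and on the radii involved, but never on the horizon.

By (A2), curves of bounded cost and duration with a given endpoint stay in a compact set, so the classical theory applies (see \cite[Chapter 6]{CS04} and \cite{Fat08}). We use the following facts. Minimizers exist and are smooth solutions of the Euler--Lagrange equation. Their momentum $p=\pa_vL(\gamma,\dot\gamma)$ satisfies $p(0)=\nabla G(\gamma(0))$, and their energy $E=H(\gamma,p)$ is constant. Restrictions of minimizers to intervals $[0,s]$, and limits of minimizers, are minimizers. The function $u$ is $C^1$ on an open subset of $\{t>0\}$ if and only if the minimizer is unique at each point of that set. In this case $\pa_xu=p(t)$ and $\pa_tu=-E$, and we write
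\[
b(t,x):=\pa_pH(x,\pa_xu(t,x))=\dot\gamma_{t,x}(t).
\]
By compactness, unique minimizers depend continuously on $(t,x)$ and on the perturbations $V,W$.

Adding $\nabla\varphi\cdot v$ to $L$ and $\varphi$ to $G$ adds $\varphi$ to $u$ and changes no minimizer. Additive constants are equally harmless. In this section we may therefore assume that
\[
L+V\ge a(|x|+|v|),\qquad G+W\ge0\qquad\text{whenever }\|V\|_{C^2},\|W\|_{C^2}\le1 .
\]
Set $\ell(x):=L(x,0)$, $k:=\ell(0)+1$ and $r:=(k+2)/a$. Resting at the origin costs at most $k$ per unit time, while
\begin{equation}\label{eq:far}
L+V\ge k+2+a|v|\qquad\text{for }|x|\ge r.
\end{equation}
By a \emph{segment} we mean a straight segment traversed in unit time. Segments in a bounded set have bounded action.

\begin{lem}\label{lem:apriori}
For each $R>0$ there are $\widehat R\ge R$ and $C$ such that the following holds for all data $(L+V,G+W)$ with $\|V\|_{C^2},\|W\|_{C^2}\le1$.
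\begin{enumerate}
\item[(a)] Every minimizer ending in $\bar B_R$ is $\widehat R$-bounded.
\item[(b)] There is $\lambda=\lambda(V)$ such that $|u(t,x)-\lambda t|\le C$ for $t\ge0$ and $|x|\le R$. Every closed curve of duration $\tau$ has action at least $\lambda\tau$. In particular $\lambda\le\min(\ell+V)\le k$.
\item[(c)] Every minimizer on $[0,t]$, $t\ge4$, that ends in $\bar B_R$ satisfies $|E+\lambda|\le C/\sqrt t$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $L,G$ denote the perturbed data.

(a) We may assume $R\ge r$. If $t<2$, comparison with the constant curve bounds $\int|\dot\gamma|$. Let $t\ge2$ and $s\in[0,t]$. Let $s_2$ be the first time in $[\min(s+2,t),t]$ at which $|\gamma|\le R$. Let $s_1$ be the last such time in $[0,\max(s-2,0)]$, or $s_1=0$ if there is none. On $[s_1,s_2]$ we compare $\gamma$ with the curve that moves to the origin (or starts there, if $s_1=0$), rests, and then moves to $\gamma(s_2)$. By \eqref{eq:far},
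\[
(k+2)(s_2-s_1-4)+a\int_{s_1}^{s_2}|\dot\gamma|\le C+k(s_2-s_1).
\]
Hence $|\gamma(s)|\le C$. Then $E=H(\gamma(0),\nabla G(\gamma(0)))$ is bounded, and therefore so are $p$ and $\dot\gamma$.

(b) By (a), replacing the first or last unit of time of a piece of a minimizer by a segment in a bounded set increases the cost by at most $C$. Cutting and concatenating minimizers in this way gives, for $t,s\ge2$,
\[
|u(t,x)-u(t,0)|\le C,\qquad |u(t+s,0)-u(t,0)-u(s,0)|\le C .
\]
The first claim follows from Fekete's lemma, and $\lambda$ does not depend on the bounded function $W$. The second follows by running through the closed curve many times.

(c) For $|\sigma|\le\frac12$, the curve $s\mapsto\gamma(s/(1+\sigma))$ on $[0,(1+\sigma)t]$ costs at most $u(t,\gamma(t))-\sigma Et+C\sigma^2t$. By (b), $\sigma(E+\lambda)\le C\sigma^2+C/t$. Take $\sigma=\pm t^{-1/2}$.
\end{proof}

\begin{lem}\label{lem:smooth}
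Suppose that $u\in C^1((0,\infty)\times\R^d)$. Then the continuation of a minimizer by the Euler--Lagrange flow is a minimizer for as long as it exists. Moreover $u\in C^\infty([0,\infty)\times\R^d)$, and $b$, $\pa_xb$ and $\pa_{xx}u$ are bounded on $[0,\infty)\times\bar B_R$ for each $R$.
\end{lem}

\begin{proof}
Along an integral curve of the continuous field $b$ we have $\frac{\mathrm d}{\mathrm ds}u(s,\gamma)=L(\gamma,\dot\gamma)$. By Peano's theorem, every minimizer thus extends to a longer one. Since limits of minimizers are minimizers, the first claim follows.

By Lemma \ref{lem:apriori}(a), $\gamma=\gamma_{t,x}$ with $|x|\le R$ continues inside $\bar B_{R+1}$ for a time $\sigma>0$ depending only on $R$. Let $|y|\le1$. The curve $\gamma(s)+(1-t+s)_+y$ on $[0,t]$ bounds $u(t,x+y)$ from above. The curve $\gamma(s)+(1-\frac{s-t}\sigma)y$ on $[t,t+\sigma]$ bounds it from below, by dynamic programming. Together they give
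\[
|u(t,x+y)-u(t,x)-p(t)\cdot y|\le C|y|^2 .
\]
So $\pa_xu(t,\cdot)$ is locally Lipschitz, uniformly in $t$.

Let $(\mathsf x(t,y),\mathsf p(t,y))$ be the Hamiltonian trajectory starting from $(y,\nabla G(y))$. The map $(t,x)\mapsto(t,\gamma_{t,x}(0))$ is continuous and injective on $\{t>0\}$, so its image is open. On this image $\mathsf p=\pa_xu(t,\mathsf x)$. If $\pa_y\mathsf x\,\zeta=0$, the Lipschitz bound gives $\pa_y\mathsf p\,\zeta=0$, and hence $\zeta=0$. The inverse function theorem now shows that $u$ is smooth. It also applies at $t=0$, where $\mathsf x(0,y)=y$. The stated bounds follow.
\end{proof}

We shall use stability twice to exclude functions with exactly two minimum points. The next lemma describes the perturbation to be used and what the exclusion yields. Set $\omega(y):=|y|^2/(1+|y|^2)$.

\begin{lem}\label{lem:two}
Let $f:\R^d\to\R$ be continuous, with $f(x)\to\infty$ as $|x|\to\infty$.
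\begin{enumerate}
\item[(a)] Suppose that $f$ has exactly two minimum points, and let $D_1,D_2$ be disjoint closed balls centered at them. Let $\chi\in C_c^\infty(\R^d;[-1,1])$ equal $1$ on $D_1$ and $-1$ on $D_2$. If $\theta_0>0$ is small, the sets
\[
A_\theta:=\{f+\theta\chi<\min(f+\theta\chi)+\theta_0\},\qquad|\theta|\le\theta_0,
\]
lie in the interior of $D_1\cup D_2$. Furthermore $A_{\theta_0}\cap D_1=A_{-\theta_0}\cap D_2=\emptyset$.
\item[(b)] Suppose that, for some $\eps>0$, no $f+V$ with $V$ smooth and $\|V\|_{C^2}<\eps$ has exactly two minimum points. Then $f\ge f(x_*)+\kappa\,\omega(\cdot-x_*)$ for some $x_*\in\R^d$ and $\kappa>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $\min(f+\theta\chi)=\min f-|\theta|$.

For (b), if $f+V$ had distinct minimum points $x_1,x_2$, adding a small multiple of $\omega(\cdot-x_1)\omega(\cdot-x_2)$ would leave exactly these two. So each $f+V$ has a unique minimum point. Let $x_*$ be that of $f$. Fix $0\le\chi_0\in C_c^\infty(B_{1/2})$ with $\chi_0(0)=1$, and $\theta_0>0$ with $\theta_0\|\chi_0\|_{C^2}<\eps$. For $\sigma:=|y-x_*|\in(0,1]$, consider $f-\theta\sigma^2\chi_0((\cdot-y)/\sigma)$ with $0\le\theta\le\theta_0$. Its minimum point is unique, hence continuous in $\theta$, and it is either $x_*$ or within $\sigma/2$ of $y$. So it is always $x_*$, which gives $f(y)\ge f(x_*)+\theta_0\sigma^2$. On $\{|y-x_*|\ge1\}$ the function $f-f(x_*)$ has a positive minimum.
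\end{proof}

Unless $V$ is indicated, $\lambda$ now stands for $\lambda(0)$.

\begin{prop}\label{prop:steady}
Let $(L,G)$ be stably classical. Then there are $x_*\in B_r$ and $\kappa>0$ such that $\ell(x_*)=\min\ell=\lambda$ and
\begin{equation}\label{eq:diss}
\int\big(L(\eta,\dot\eta)-\lambda\big)\ge\kappa\int\omega(\eta-x_*)\qquad\text{for every closed curve }\eta .
\end{equation}
\end{prop}

\begin{proof}
Let $R_0:=\widehat r+1$, and let $\eps\le1$ be given by stability on $B_{R_0+1}$. We consider the data $(L+V,G)$ with $\|V\|_{C^2}<\eps$. In this proof $u$, $b$ and $\gamma_{t,x}$ refer to these data, and the meaning of ``large $t$'' does not depend on $V$.

\emph{Step 1: for large $t$, the field $b(t,\cdot)$ has degree one on $B_{R_0}$.} Let $|x|=R_0$ and $\gamma=\gamma_{t,x}$. By \eqref{eq:far} and Lemma \ref{lem:apriori}(b), $\gamma$ visits $\bar B_r$. Up to any such visit it stays in $\bar B_{\widehat r}$. In particular $|\gamma(0)|<R_0$.

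Suppose that $\gamma(t-\tau)=x$ for some $\tau\in(0,t]$. Then $\gamma$ avoids $\bar B_r$ on $[t-\tau,t]$, so
\[
u(t,x)-u(t-\tau,x)\ge(k+2)\tau .
\]
Lemma \ref{lem:apriori}(b) gives $\tau\le C$. Lemma \ref{lem:apriori}(c) then gives $\pa_tu(\cdot,x)\le k+1$ on $[t-\tau,t]$, a contradiction.

Next, a minimizer with zero velocity at a point $y$ has energy $-(\ell+V)(y)$. Hence
\begin{equation}\label{eq:zero}
y\in\bar B_{R_0},\quad b(t,y)=0\quad\Longrightarrow\quad(\ell+V)(y)\le\lambda(V)+C/\sqrt t .
\end{equation}
By \eqref{eq:far} this excludes $y=x$. Thus $(x-\gamma_{t,x}(t-\tau))/\tau$, $0\le\tau\le t$, is a homotopy without zeros on $\pa B_{R_0}$, from $b(t,\cdot)$ to an outward pointing field. This proves Step 1. In particular $b(t,\cdot)$ has a zero, and letting $t\to\infty$ in \eqref{eq:zero} we obtain
\begin{equation}\label{eq:lambda}
\lambda(V)=\min(\ell+V).
\end{equation}

\emph{Step 2: $\ell+V$ cannot have exactly two minimum points.} Otherwise both lie in $B_r$. Apply Lemma \ref{lem:two}(a) to $\ell+V$, with $D_1,D_2\subset B_{R_0}$ and with $\theta_0$ so small that $\|V+\theta\chi\|_{C^2}<\eps$ for $|\theta|\le\theta_0$. Let $b_\theta$ be the field corresponding to $V+\theta\chi$. Fix $t$ so large that, by \eqref{eq:zero}, all zeros of $b_\theta(t,\cdot)$ in $\bar B_{R_0}$ lie in $A_\theta$. The degree of $b_\theta(t,\cdot)$ on each $D_i$ is then independent of $\theta$. Taking $\theta=\pm\theta_0$ shows that both degrees are zero. But by Step 1 their sum is one.

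Lemma \ref{lem:two}(b) now gives $\ell\ge\ell(x_*)+\kappa\omega(\cdot-x_*)$, where we may take $\kappa\|\omega\|_{C^2}<\eps$. For $V=-\kappa\omega(\cdot-x_*)$, \eqref{eq:lambda} gives $\lambda(V)=\ell(x_*)=\lambda$. So \eqref{eq:diss} follows from Lemma \ref{lem:apriori}(b).
\end{proof}

Still assuming stability, define
\[
h(y):=\inf\Big\{\int_0^\tau(L(\eta,\dot\eta)-\lambda)\dd s:\ \tau>0,\ \eta(0)=y,\ \eta(\tau)=x_*\Big\}.
\]
For $y$ in a bounded set, a segment between $x_*$ and $y$, in either direction, has $\int(L-\lambda)\le C|y-x_*|$. Together with \eqref{eq:diss} this gives $|h(y)|\le C|y-x_*|$. Joining nearby points at unit speed shows that $h$ is locally Lipschitz, and \eqref{eq:far} shows that $h\to\infty$ at infinity. Set $f:=G+h$ and $m:=\min f$. Resting at $x_*$ costs $\lambda$ per unit time, so the value function $u^W$ of $(L,G+W)$ satisfies
\begin{equation}\label{eq:mono}
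u^W(t,x_*)-\lambda t\ \downarrow\ \min(f+W)\qquad\text{as }t\to\infty .
\end{equation}

\begin{lem}\label{lem:start}
Let $(L,G)$ be stably classical. Then $f\ge m+\kappa'\omega(\cdot-y_*)$ for some $y_*\in\R^d$ and $\kappa'>0$.
\end{lem}

\begin{proof}
Suppose that $f+W$ has exactly two minimum points, with $\|W\|_{C^2}<\eps$ and $\eps$ as above. Apply Lemma \ref{lem:two}(a) with small $\theta_0$. Let $y_\theta$ be the initial point of the unique minimizer for $(L,G+W+\theta\chi)$ that ends at $(t,x_*)$. By the definition of $h$,
\[
(f+W+\theta\chi)(y_\theta)\le u^{W+\theta\chi}(t,x_*)-\lambda t .
\]
By \eqref{eq:mono} and Dini's theorem, we can fix $t$ so that $y_\theta\in A_\theta$ for all $|\theta|\le\theta_0$. Then $\theta\mapsto y_\theta$ is a continuous path in $D_1\cup D_2$ from $D_1$ to $D_2$, which is impossible. We conclude by Lemma \ref{lem:two}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(ii)]
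The function $u$ is smooth by Lemma \ref{lem:smooth}. Fix $R$, and let $\gamma=\gamma_{t,x}$ with $|x|\le R$.

\emph{Step 1: long minimizers.} We claim that, given $\delta>0$, for all large $\tau$ and all $t\ge3\tau$,
\begin{equation}\label{eq:turnpike}
|\gamma(0)-y_*|\le\delta\qquad\text{and}\qquad|\gamma-x_*|+|\dot\gamma|\le\delta\ \text{ on }[\tau,t-\tau].
\end{equation}
Close $\gamma$ with a segment. By \eqref{eq:diss} and Lemma \ref{lem:apriori}, $\int_0^t|\gamma-x_*|^2\le C$. So there are $s_1\in[\tau/2,\tau]$ and $s_2\in[t-\tau,t]$ with $|\gamma(s_i)-x_*|\le C\tau^{-1/2}$. Comparison with a curve resting at $x_*$ gives $\int_{s_1}^{s_2}(L-\lambda)\le C\tau^{-1/2}$. Closing this piece through $x_*$, we get $\int_{s_1}^{s_2}|\gamma-x_*|^2\le C\tau^{-1/2}$. Since $\gamma$ is bounded in $C^2$, the second part of \eqref{eq:turnpike} follows. For $s\le s_1$ we also have
\begin{align*}
m\le f(\gamma(0))&\le J_s(\gamma)-\lambda s+h(\gamma(s))\le u(s_1,\gamma(s_1))-\lambda s_1+h(\gamma(s_1))\\
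&\le u(s_1-1,x_*)-\lambda(s_1-1)+C\tau^{-1/2}.
\end{align*}
By \eqref{eq:mono} the last expression tends to $m$ as $\tau\to\infty$. Lemma \ref{lem:start} then gives the first part of \eqref{eq:turnpike}.

Let $\gamma_*$ be the extremal starting at $y_*$ with momentum $\nabla G(y_*)$. It is the limit of $\gamma_{t,x}$ as $t\to\infty$. So it is a minimizer on every $[0,s]$, we have $(\gamma_*,\dot\gamma_*)\to(x_*,0)$, and $J_s(\gamma_*)-\lambda s+h(\gamma_*(s))=m$ for all $s$. For any curve $\eta$ with $\eta(s)=\gamma_*(s)$, it follows that
\[
J_s(\eta)-J_s(\gamma_*)\ge f(\eta(0))-m\ge\kappa'\omega(\eta(0)-y_*).
\]
Write $D^2L(x,v)[\zeta,\nu]$ for the Hessian quadratic form evaluated at the vector $(\zeta,\nu)$. Taking second variations, we obtain
\begin{equation}\label{eq:second}
D^2G(y_*)\xi(0)\cdot\xi(0)+\int_0^\infty D^2L(\gamma_*,\dot\gamma_*)[\xi,\dot\xi]\dd s\ge2\kappa'|\xi(0)|^2
\end{equation}
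for smooth $\xi$ with compact support in $[0,\infty)$. By density this holds for all $\xi\in H^1(0,\infty)$.

\emph{Step 2: a Lyapunov form near the steady state.} Let $q(\zeta,\nu):=D^2L(x_*,0)[\zeta,\nu]-\kappa|\zeta|^2$. By \eqref{eq:diss}, $\int_\R q(\xi,\dot\xi)\ge0$ for compactly supported Lipschitz $\xi$. Hence the infimum of $\int_{-\infty}^0q(\xi,\dot\xi)$ over such curves with $\xi(0)=\zeta$ is finite, as we see by appending the segment from $\zeta$ to $0$. It is the infimum of a quadratic form over the fibers of a linear map, so it equals $A\zeta\cdot\zeta$ for a symmetric matrix $A$. Prolonging curves by $\zeta+s\nu$ for a short time gives $2A\zeta\cdot\nu\le q(\zeta,\nu)$. Since $\pa_{vv}L>0$, the form $D^2L(x_*,0)[\zeta,\nu]-2A\zeta\cdot\nu$ is therefore positive definite.

Along a minimizer, let $\xi$ solve $\dot\xi=\pa_xb(s,\gamma)\xi$, and set $\pi:=\pa_{xx}u(s,\gamma)\xi$. Then $(\xi,\pi)$ solves the linearized Hamiltonian system, so
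\begin{equation}\label{eq:jacobi}
\frac{\mathrm d}{\mathrm ds}(\pi\cdot\xi)=D^2L(\gamma,\dot\gamma)[\xi,\dot\xi].
\end{equation}
Let $Q:=\pi\cdot\xi-A\xi\cdot\xi$. By Lemma \ref{lem:smooth}, $|\dot\xi|\le C|\xi|$ and $|Q|\le C|\xi|^2$. By \eqref{eq:jacobi}, there is $\delta_0>0$ such that
\begin{equation}\label{eq:Q}
\dot Q\ge c|\xi|^2\qquad\text{whenever }|\gamma-x_*|+|\dot\gamma|\le\delta_0 .
\end{equation}

\emph{Step 3: conclusion.} Along $\gamma_*$, \eqref{eq:Q} holds for all large $s$. Suppose that a solution $\xi\neq0$ has $Q\le0$ for all large $s$. Then $\xi\in H^1(0,\infty)$, so $\xi\to0$. By \eqref{eq:jacobi} the left side of \eqref{eq:second} vanishes, although $\xi(0)\ne0$. This contradiction shows that $Q$ eventually becomes positive for each $\xi\ne0$, and then it stays positive. By compactness of $\{|\xi(0)|=1\}$, we get $\pa_{xx}u(\tau,\gamma_*(\tau))>A$ for all large $\tau$.

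Fix such a $\tau$ for which \eqref{eq:turnpike} holds with $\delta=\delta_0$. Since $\gamma_{t,x}(0)\to y_*$ uniformly in $|x|\le R$, we have $\pa_{xx}u(\tau,\gamma_{t,x}(\tau))>A$ for all large $t$. Along $\gamma_{t,x}$ we then have $Q\ge0$ and $\dot Q\ge c|\xi|^2\ge2\mu Q$ on $[\tau,t-\tau]$, for some $\mu>0$. For $\tau\le s\le t-\tau-1$ this gives
\[
|\xi(s)|^2\le C\int_s^{s+1}|\xi|^2\le CQ(s+1)\le Ce^{-2\mu(t-s)}|\xi(t-\tau)|^2 .
\]
The remaining time intervals, and the remaining horizons, have bounded length and are covered by $|\dot\xi|\le C|\xi|$. Since $\xi(s)=\pa_x\gamma_{t,x}(s)\xi(t)$, this proves (ii).
\end{proof}

\section{Convex liftings from the perspective of verification functions}\label{sec:lift}

We return to the original data. From Section \ref{sec:traj} we need only Lemma \ref{lem:apriori}(a) and Lemma \ref{lem:smooth}, whose conclusions do not depend on the normalization. We first turn the contraction in (ii) into a quadratic growth estimate that is uniform in the horizon.

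\begin{lem}\label{lem:growth}
Assume \textup{(ii)}. For each $\rho>0$ there are $\kappa,M>0$ with the following property. Let $\gamma$ be a minimizer on $[0,t_2]$ with momentum $p$, and let $0\le t_1<t_2$. If $\gamma$ and $\eta=\gamma+\xi$ are $\rho$-bounded on $[t_1,t_2]$, then
\begin{multline*}
u(t_1,\eta(t_1))-u(t_1,\gamma(t_1))+\int_{t_1}^{t_2}\big(L(\eta,\dot\eta)-L(\gamma,\dot\gamma)\big)\dd s-p(t_2)\cdot\xi(t_2)+M|\xi(t_2)|^2\\
\ge2\kappa\big(|\xi(t_1)|^2+\|\xi\|^2_{H^1(t_1,t_2)}\big).
\end{multline*}
\end{lem}

\begin{proof}
Set $e:=\dot\eta-b(s,\eta)$. By \eqref{eq:HJ},
\[
L(\eta,\dot\eta)-\frac{\mathrm d}{\mathrm ds}u(s,\eta)=L(\eta,b+e)-L(\eta,b)-\pa_vL(\eta,b)\cdot e\ge c|e|^2 ,
\]
and this expression vanishes along $\gamma$. Since $\pa_{xx}u$ is bounded, the left side in the statement is at least $c\|e\|_{L^2}^2+(M-C)|\xi(t_2)|^2$.

Minimizers are the integral curves of $b$, so $\frac{\mathrm d}{\mathrm dt}\gamma_{t,\eta(t)}(s)=\pa_x\gamma_{t,\eta(t)}(s)\,e(t)$. Integrating over $t\in[s,t_2]$ and using (ii), we obtain
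\[
|\xi(s)|\le C\int_s^{t_2}e^{-\mu(t-s)}|e(t)|\dd t+Ce^{-\mu(t_2-s)}|\xi(t_2)| .
\]
Also $|\dot\xi|\le|e|+C|\xi|$. Young's convolution inequality gives $|\xi(t_1)|^2+\|\xi\|_{H^1}^2\le C(\|e\|_{L^2}^2+|\xi(t_2)|^2)$, and the lemma follows.
\end{proof}

We write $w=(x,v)$ and $w'=(y,q)$ for points of $\R^{2d}$, and $p(w):=\pa_vL(w)$. Let $\mathcal X$ be the Euler--Lagrange vector field, and $\phi_s(w)=(\gamma_w(s),\dot\gamma_w(s))$ its local flow. For functions of $(w,y)$ we set
\[
\mathcal D_q:=\mathcal X(w)\cdot\pa_w+q\cdot\pa_y .
\]
Fix $R$ and let $\rho:=\widehat R+1$. Let $Z\subset K_{\widehat R}$ be the closure of the set of all points $(\gamma(s),\dot\gamma(s))$ on minimizers, of any duration, that end in $\bar B_R$. Let $Z_0\subset Z$ be the closure of the set of their initial points $(\gamma(0),\dot\gamma(0))$.

The next proposition is the core of the construction. A point $w\in Z$ can be reached by minimizers at many different times, and one verification function has to serve for all of them. For this reason we build it from the future of $w$.

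\begin{prop}\label{prop:S}
Assume \textup{(ii)}. There are $n\ge2$, $c>0$ and a smooth map $P$ on $\R^{2d}$ with $D\psi_n(x)^\top P(w)=p(w)$, such that $S(w,y):=P(w)\cdot(\psi_n(y)-\psi_n(x))$ satisfies
\begin{align}
\mathcal D_qS(w,y)&\le L(w')-L(w)-c|w'-w|^2 &&\text{for } w\in Z,\ w'\in K_\rho,\label{eq:S1}\\
S(w,y)&\le G(y)-G(x)-c|y-x|^2 &&\text{for } w\in Z_0,\ |y|\le\rho.\label{eq:S2}
\end{align}
\end{prop}

\begin{proof}
Set $\rho_1:=\widehat{\rho+2}$ and $\rho_2:=\rho_1+2\rho+2$. Take $\kappa,M$ from Lemma \ref{lem:growth} for the radius $\rho_2$, and decrease $\kappa$ so that $\pa_{vv}L>2\kappa I$ on $K_{\rho_2}$. Then
\[
F(w,w'):=L(w')-L(w)-\kappa|w'-w|^2
\]
is strictly convex in $q$ for $w'\in K_{\rho_2}$.

\emph{Step 1: a clock.} Let $\delta\in(0,1)$, to be fixed in Step 4. Choose a smooth function $\beta\ge\delta$ on $\R^d$ with $\beta=\delta$ on $B_\rho$ and $\beta\ge4\rho_1$ outside $B_{\rho+1}$. For $\theta\in[\frac12,3]$, define $\tau=\tau(w,\theta)$ by
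\[
\int_0^\tau\beta(\gamma_w(s))\dd s=\theta .
\]
Suppose that $w$ lies on a minimizer ending in $\bar B_R$. By Lemma \ref{lem:smooth}, $\gamma_w$ continues this curve as a minimizer, so its speed is at most $\rho_1$ while it is in $\bar B_{\rho+2}$. Crossing $B_{\rho+2}\setminus B_{\rho+1}$ would advance the clock by at least $4$. Hence $\tau\le3/\delta$ is well defined, and $\gamma_w$ is $\rho_1$-bounded on $[0,\tau]$. By continuity the same holds for all $w\in Z$. By the implicit function theorem, $\tau$ is defined and smooth for $w$ in an open neighborhood $\mathcal N\subset B_\rho\times B_\rho$ of $Z$. For $w\in\mathcal N$, $\theta\in[1,2]$ and small $s>0$,
\begin{equation}\label{eq:clock}
\tau(\phi_s(w),\theta-\delta s)=\tau(w,\theta)-s .
\end{equation}

\emph{Step 2: an auxiliary problem.} For a curve $\eta=\gamma_w+\xi$ on $[0,\tau(w,\theta)]$, set
\[
\cJ_{w,\theta}(\eta):=\int_0^\tau F\big(\phi_s(w),(\eta,\dot\eta)\big)\dd s-p(\phi_\tau(w))\cdot\xi(\tau)+M|\xi(\tau)|^2 .
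\]
For $w\in\mathcal N$ and $|y|\le\rho+1$, define
\[
S_\theta(w,y):=-\min\{\cJ_{w,\theta}(\eta):\ \eta\text{ is $\rho_2$-bounded},\ \eta(0)=y\}.
\]
When comparing different values of $\tau$, we extend curves by constants. The $\rho_2$-bounded curves form a compact set for uniform convergence. On this set $\cJ$ is lower semicontinuous, and it is continuous in $(w,\theta)$ uniformly in $\eta$. Moreover, if $\eta$ is admissible for $y$ and $|y'-y|\le1$, then $y'+(1-|y'-y|)(\eta-y)$ is admissible for $y'$. So the minimum is attained, and $S_\theta(w,y)$ is continuous in $(\theta,w,y)$.

Lemma \ref{lem:growth} and the bound on $\pa_{xx}u$ give, for admissible $\eta$,
\begin{align}
\cJ_{w,\theta}(\eta)&\ge-p(w)\cdot(y-x)-C|y-x|^2+\kappa\|\xi\|^2_{H^1(0,\tau)}&&\text{if }w\in Z,\label{eq:J1}\\
\cJ_{w,\theta}(\eta)&\ge G(x)-G(y)+\kappa|y-x|^2&&\text{if }w\in Z_0.\label{eq:J2}
\end{align}
Indeed, these hold when $w=(\gamma(t_1),\dot\gamma(t_1))$ lies on a minimizer ending in $\bar B_R$, with $t_1=0$ in the second case, and they pass to the closures. On the other hand, for $w\in Z$ the curve $\gamma_w(s)+(1-s)_+(y-x)$ is admissible. By Taylor's formula and the Euler--Lagrange equation, it costs at most $-p(w)\cdot(y-x)+C|y-x|^2$. Therefore
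\begin{equation}\label{eq:twosided}
|S_\theta(w,y)-p(w)\cdot(y-x)|\le C_0|y-x|^2\qquad\text{for }w\in Z,\ |y|\le\rho+1 .
\end{equation}
None of these estimates involves the length $\tau$, so \emph{$C_0$ does not depend on $\delta$}.

\emph{Step 3: smoothness near the diagonal.} Let $\Delta:=\{(w,x):w=(x,v)\in Z\}$. We claim that $S_\theta(w,y)$ is smooth in $(\theta,w,y)$ near $[1,2]\times\Delta$, and that for $w$ near $Z$
\begin{equation}\label{eq:jet}
S_\theta(w,x)=0,\qquad\pa_yS_\theta(w,x)=p(w).
\end{equation}

For every $w$, the curve $\gamma_w$ is an extremal of $\cJ_{w,\theta}$ of zero cost, and it satisfies the transversality condition at $\tau$. Fix $w_0=(x_0,v_0)\in Z$ and $\theta_0\in[1,2]$. The curve $\gamma_{w_0}$ lies strictly inside the constraints. By \eqref{eq:J1}, it is the only optimal curve for $y=x_0$, and the second variation is positive definite on $\{\xi(0)=0\}$. So no nontrivial Jacobi field satisfying the linearized transversality condition vanishes at a time $s_0\in[0,\tau]$. For $s_0=\tau$ this is clear, and otherwise its extension by zero to $[0,s_0]$ would have zero second variation.

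Consequently, for $(w,\theta)$ near $(w_0,\theta_0)$, the extremals near $\gamma_w$ that satisfy the transversality condition form a field. It covers a tube of fixed width around $\gamma_{w_0}$ and depends smoothly on $(w,\theta)$. By the Weierstrass formula and the convexity of $F$ in $q$, each of these extremals is optimal among the $\rho_2$-bounded curves in the tube with the same initial point. As $(\theta,w,y)\to(\theta_0,w_0,x_0)$, the optimal curves converge uniformly to $\gamma_{w_0}$, by compactness and uniqueness, so they lie in the tube. Thus $-S_\theta(w,y)$ is locally the cost of the field extremal starting at $y$. This cost is smooth. For $y=x$ the extremal is $\gamma_w$, and the first variation formula gives \eqref{eq:jet}.

\emph{Step 4: averaging over the clock.} Let $w\in\mathcal N$, $|y|<\rho+1$ and $|q|\le\rho$. By \eqref{eq:clock} and dynamic programming, for small $s>0$,
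\[
S_{\theta-\delta s}(\phi_s(w),y+sq)-S_\theta(w,y)\le\int_0^sF\big(\phi_t(w),(y+tq,q)\big)\dd t .
\]
Set $\bar S:=\int_1^2S_\theta\dd\theta$. Integrating over $\theta\in[1,2]$ we obtain, with a locally uniform remainder,
\[
\bar S(\phi_s(w),y+sq)-\bar S(w,y)\le sF(w,w')+s\delta(S_2-S_1)(w,y)+o(s).
\]
Hence, in the sense of distributions on $\mathcal N\times B_{\rho+1}$,
\begin{equation}\label{eq:distr}
\mathcal D_q\bar S\le F+\delta(S_2-S_1).
\end{equation}
We now fix $\delta\le\kappa/(4C_0)$. The right side of \eqref{eq:distr} is continuous, and by \eqref{eq:twosided} it is at most $L(w')-L(w)-\frac\kappa2|w'-w|^2$ for $w\in Z$. Also, $\bar S$ is smooth near $\Delta$ and satisfies \eqref{eq:jet}. By \eqref{eq:J2} it satisfies \eqref{eq:S2} with $c=\kappa$.

\emph{Step 5: smoothing.} Let $\varrho_\nu$ be a standard mollifier in $(w,y)$. The commutator $\mathcal D_q(\bar S*\varrho_\nu)-(\mathcal D_q\bar S)*\varrho_\nu$ does not depend on $q$. It is the integral of $\bar S$ against a kernel with zero mean, bounded $L^1$ norm and support of diameter $O(\nu)$. As $\bar S$ is continuous, it tends to zero locally uniformly as $\nu\to0$.

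Take a cutoff $\chi$ that equals $1$ near $\Delta$ and is compactly supported in the region where $\bar S$ is smooth. Set
\[
\tilde S:=\chi\bar S+((1-\chi)\bar S)*\varrho_\nu=\bar S*\varrho_\nu+\big(\chi\bar S-(\chi\bar S)*\varrho_\nu\big).
\]
For small $\nu$ we have $\tilde S=\bar S$ on a fixed neighborhood of $\Delta$. The last bracket tends to zero in $C^1$. So $\tilde S$ satisfies the inequalities of Step 4 up to errors that tend to zero uniformly and vanish on that neighborhood. On the rest of $Z\times\bar B_\rho$, $|y-x|$ is bounded below, and the errors can be absorbed. For small $\nu$, then, $\tilde S$ is smooth near $Z\times\bar B_\rho$ and satisfies \eqref{eq:jet}, as well as \eqref{eq:S1} and \eqref{eq:S2} with $c=\kappa/4$.

\emph{Step 6: polynomials.} Choose a polynomial $T(w,y)$ that is $\eps$-close to $\tilde S$ in $C^3$ on a neighborhood of $Z\times\bar B_\rho$, and set
\[
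S(w,y):=T(w,y)-T(w,x)+\big(p(w)-\pa_yT(w,x)\big)\cdot(y-x).
\]
This is a polynomial in $y$ with smooth coefficients, which vanishes at $y=x$ with gradient $p(w)$. So it has the required form. By \eqref{eq:jet} and Taylor's formula, $S-\tilde S=B(w,y)(y-x)\cdot(y-x)$ for a matrix function $B$ with $\|B\|_{C^1}\le C\eps$. Since $\mathcal D_q(y-x)=q-v$, we get
\[
|S-\tilde S|\le C\eps|y-x|^2,\qquad|\mathcal D_q(S-\tilde S)|\le C\eps|w'-w|^2 .
\]
For small $\eps$, \eqref{eq:S1} and \eqref{eq:S2} hold with $c=\kappa/8$.
\end{proof}

We shall read \eqref{eq:S1} and \eqref{eq:S2} as saying that the lifted data have strictly supporting hyperplanes. The following lemma turns such hyperplanes into a convex function.

\begin{lem}\label{lem:ext}
Let $K\subset\R^j$ be compact and convex, with nonempty interior. Let $f:\R^j\to\R$ and $\iota,\Xi:\R^j\to\R^j\times\R^{j'}$ be smooth, with $\iota(w)=(w,g(w))$ and $D\iota^\top\Xi=\nabla f$. Suppose that
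\begin{equation}\label{eq:support}
f(w')-f(w)-\Xi(w)\cdot(\iota(w')-\iota(w))\ge c|w'-w|^2
\end{equation}
for all $w,w'\in K$. Then there is a uniformly convex $\mathcal F:\R^{j+j'}\to\R$ with $\mathcal F\circ\iota=f$ and $(\nabla\mathcal F)\circ\iota=\Xi$ on $K$.
\end{lem}

\begin{proof}
Write $\Xi=(\Xi',\Xi'')$ and set $F_0(w,z):=f(w)+\Xi''(w)\cdot(z-g(w))+\Lambda|z-g(w)|^2$. Then $F_0\circ\iota=f$ and $(\nabla F_0)\circ\iota=\Xi$. At points of $\iota(K)$, \eqref{eq:support} shows that $D^2F_0$ is positive definite on the tangent space of the graph. The Hessian of $|z-g(w)|^2$ is nonnegative there, and its kernel is that tangent space. So $D^2F_0>0$ near $\iota(K)$ if $\Lambda$ is large.

It follows that there are $c'>0$ and a bounded open set $O\supset\iota(K)$ such that
\[
F_0(X)-F_0(X_0)-\nabla F_0(X_0)\cdot(X-X_0)\ge2c'|X-X_0|^2\qquad\text{for }X,X_0\in\bar O .
\]
For nearby pairs this comes from the Hessian, and for the other pairs from \eqref{eq:support} and continuity. Let $\sigma:=\operatorname{dist}(\iota(K),\pa O)$. For $X_0\in\pa O$, the paraboloid
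\[
F_0(X_0)+\nabla F_0(X_0)\cdot(X-X_0)+c'|X-X_0|^2+c'\sigma^2/2
\]
lies strictly below $F_0$ on $\iota(K)$ and strictly above it near $X_0$. Choose finitely many of them, $F_1,\dots,F_l$, with $\max_{i\ge1}F_i>F_0$ on $\pa O$.

Let $\max_\eps$ be the convolution of the maximum function with a product of identical even mollifiers supported in $(-\eps,\eps)$. It is smooth, convex and nondecreasing, with bounded second derivatives. It commutes with adding the same number to all arguments, and an argument lying $2\eps$ below another one can be omitted. Set
\[
\mathcal F:=\max\nolimits_\eps(F_0,F_1,\dots,F_l)\ \text{ in }O,\qquad\mathcal F:=\max\nolimits_\eps(F_1,\dots,F_l)\ \text{ outside }O .
\]
For small $\eps$, this function is smooth and equals $F_0$ near $\iota(K)$. The function $\mathcal F-c'|X|^2$ is locally convex, and outside $O$ it is $\max_\eps$ of affine functions. So $\mathcal F$ is uniformly convex.
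\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (ii)$\Rightarrow$(iv)]
Take $n$ and $P$ from Proposition \ref{prop:S}. Write $\psi=\psi_n$ and $\iota(w):=(\psi(x),D\psi(x)v)$. Up to the order of the coordinates, $\psi$ and $\iota$ are graphs. Set $\dot P:=\mathcal X\cdot\pa_wP$ and $\Xi_1:=(\dot P,P)$. Differentiating $D\psi^\top P=\pa_vL$ along the Euler--Lagrange flow gives $D\psi^\top\dot P+(D^2\psi\,v)^\top P=\pa_xL$. These two identities say that $D\iota^\top\Xi_1=\nabla L$. Moreover
\[
\mathcal D_qS(w,y)=\Xi_1(w)\cdot(\iota(w')-\iota(w)).
\]
So \eqref{eq:S1} is precisely \eqref{eq:support} for $f=L$ and $\Xi=\Xi_1$, with $w\in Z$ and $w'\in K_\rho$. With a smaller $c$, it persists for $w$ in a neighborhood of $Z$. Indeed, the left side of \eqref{eq:support} and its $w'$-gradient vanish at $w'=w$, and its Hessian there stays positive definite. Away from $w'=w$ we use continuity.

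Since $n\ge2$, there is a smooth $\Xi_0$ such that
\[
\Xi_0(w)\cdot(\iota(w')-\iota(w))=\nabla L(w)\cdot(w'-w)-\Lambda|y-x|^2 .
\]
It satisfies $D\iota^\top\Xi_0=\nabla L$. As $\pa_{vv}L>0$, it satisfies \eqref{eq:support} on all of $K_\rho\times K_\rho$ if $\Lambda$ is large. Both properties are preserved by convex combinations with weights depending on $w$. Using a cutoff, we obtain $\Xi$ that satisfies the hypotheses of Lemma \ref{lem:ext} on $K_\rho$ and equals $\Xi_1$ on $Z$. The lemma gives a uniformly convex $\cL(X,Y)$ with
\[
\cL\circ\iota=L\ \text{ on }K_\rho,\qquad(\pa_X\cL,\pa_Y\cL)\circ\iota=(\dot P,P)\ \text{ on }Z .
\]

We repeat this argument for $G$ and $\psi$ on $\bar B_\rho$, with $\Xi_1(x):=P(x,\pa_pH(x,\nabla G(x)))$ and with \eqref{eq:S2} in place of \eqref{eq:S1}. It gives a uniformly convex $\cG$ with
\[
\cG\circ\psi=G\ \text{ on }\bar B_\rho,\qquad\nabla\cG(\psi(x))=P(w)\ \text{ for }w=(x,v)\in Z_0 .
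\]

Thus \eqref{eq:lift1} holds. Let $\gamma=\gamma_{t,x}$ with $|x|\le R$, and set $w(s):=(\gamma(s),\dot\gamma(s))\in Z$ and $\Gamma:=\psi\circ\gamma$. Then
\[
\pa_Y\cL(\Gamma,\dot\Gamma)=P(w(s)),\qquad\pa_X\cL(\Gamma,\dot\Gamma)=\frac{\mathrm d}{\mathrm ds}P(w(s)),\qquad\nabla\cG(\Gamma(0))=P(w(0)).
\]
These are the Euler--Lagrange and transversality conditions for $(\cL,\cG)$. By convexity, $\Gamma$ is optimal among all curves in $\R^N$ ending at $\psi(x)$. Its cost is $J_t(\gamma)$, which proves \eqref{eq:lift2}.
\end{proof}

A perturbation of the data need not preserve \eqref{eq:lift2}, so the last implication requires an argument.

\begin{proof}[Proof of Theorem \ref{thm:main}, (iii)$\Rightarrow$(i)]
Given $R$, take a convex lifting of radius $\rho=\widehat R+1$, and define $\iota$ as above. Let $\gamma$ be a minimizer for $(L,G)$ ending at $(t,x)$ with $|x|\le R$, and let $w(s):=(\gamma(s),\dot\gamma(s))$. By \eqref{eq:lift1} and \eqref{eq:lift2}, $\Gamma=\psi\circ\gamma$ is a minimizer for $(\cL,\cG)$. Set
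\begin{align*}
\tilde L(s,w')&:=L(w')-L(w(s))-\nabla\cL(\iota(w(s)))\cdot\big(\iota(w')-\iota(w(s))\big),\\
\tilde G(y)&:=G(y)-G(\gamma(0))-\nabla\cG(\Gamma(0))\cdot\big(\psi(y)-\Gamma(0)\big).
\end{align*}
The Euler--Lagrange and transversality conditions for $\Gamma$ give
\begin{equation}\label{eq:tilde}
J_t(\eta)-J_t(\gamma)=\tilde G(\eta(0))+\int_0^t\tilde L(s,\eta,\dot\eta)\dd s\qquad\text{whenever }\eta(t)=x .
\end{equation}
The embeddings $\iota$ and $\psi$ are bi-Lipschitz on compact sets. So uniform convexity gives $\tilde L\ge c|w'-w(s)|^2$ on $K_\rho$ and $\tilde G\ge c|y-\gamma(0)|^2$ on $\bar B_\rho$. The functions $\tilde L(s,\cdot)$ and $\tilde G$ are bounded in $C^3$ on bounded sets, uniformly in $s,t,x$. Hence they also obey quadratic upper bounds of the same form on bounded sets. Moreover, their Hessians are at least $cI$ on balls of a fixed radius $\delta$ around $w(s)$ and $\gamma(0)$, respectively.

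Let $\eta=\gamma+\xi$ be any minimizer for $(L+V,G+W)$ ending at $(t,x)$, where $\|V\|_{C^2},\|W\|_{C^2}<\eps\le1$. It is $\widehat R$-bounded. Fix $s\in[0,t]$, and for $j\ge1$ set
\[
I_j:=[s-j,s+j]\cap[0,t],\qquad e_j:=\|\xi\|^2_{H^1(I_j)}+\mathbf 1_{\{0\in I_j\}}|\xi(0)|^2 .
\]
Compare $\eta$ with $\gamma+\min\{1,\operatorname{dist}(\cdot,I_j)\}\,\xi$, which equals $\gamma$ on $I_j$ and $\eta$ outside $I_{j+1}$. By \eqref{eq:tilde},
\[
c\,e_j\le C(e_{j+1}-e_j)+C\eps j .
\]
So $e_j\le\vartheta e_{j+1}+C\eps j$ with $\vartheta=C/(C+c)<1$. The sequence $e_j$ is eventually constant, and iteration gives $e_1\le C\eps$.

It follows that $|\xi|+|\dot\xi|\le C\sqrt\eps$ at some time in $I_1$. If $t\ge1$ this holds because $|I_1|\ge1$. If $t<1$ it holds at time $0$, by the transversality conditions. Gronwall's inequality for the Euler--Lagrange equations then gives $|\xi(s)|+|\dot\xi(s)|\le C\sqrt\eps$.

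So for small $\eps$, independent of $(t,x)$, all perturbed minimizers lie in the convex set of curves that end at $x$ and satisfy $\sup_s|(\eta,\dot\eta)(s)-w(s)|\le\delta$. By \eqref{eq:tilde}, the perturbed cost is strictly convex on this set when $\eps$ is small. The perturbed minimizer is therefore unique, and the perturbed value function is $C^1$ on $(0,\infty)\times B_R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take a lifting as in (iv) whose radius is at least $\widehat R$ and larger than $\max_{K_R}|\pa_pH|$.

(1) The Hamiltonian $\mathcal H$ of $\cL$ is smooth and concave-convex. With $v=\pa_pH(x,p)$, set $P(x,p):=\pa_Y\cL(\iota(x,v))$. Differentiating \eqref{eq:lift1} in $v$ gives $D\psi_n^\top P=p$, which is the identity between the one-forms. Then $\mathcal H\circ\Psi=P\cdot D\psi_nv-L(x,v)=H(x,p)$.

(2) In the notation of the previous proof, set
\begin{equation}\label{eq:cert}
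S(s,y):=u(s,\gamma(s))+\pa_Y\cL(\Gamma(s),\dot\Gamma(s))\cdot(\psi(y)-\Gamma(s)).
\end{equation}
Then $L-\pa_sS-q\cdot\pa_yS=\tilde L\ge0$ and $G-S(0,\cdot)=\tilde G\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Assumptions (A1) and (A2) hold, and $J_t(\eta)=G(\eta(t))+\frac12\int_0^t|\dot\eta-g(\eta)|^2$. Since $xg(x)\ge0$, the equation $\dot\gamma=g(\gamma)$ can be solved backward for all time. So $u=G$, and $\pa_x\gamma_{t,x}(s)=\exp(-\int_s^tg'(\gamma_{t,x}))$. If $\sigma=0$, this equals $1$ at $x=a_1$, and (ii) fails. If $\sigma>0$, the origin is the only zero of $g$ and $g'(0)>0$. Backward orbits from $\bar B_R$ then enter any given neighborhood of the origin within a bounded time, and (ii) holds.

Adding $\varphi'(x)v$ does not change $L(x,0)=g(x)^2/2$. For small $\sigma$ this function has a disconnected sublevel set, so it is not convex in any coordinate.

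Finally, suppose that along a sequence $\sigma\to0$ there are liftings of radius $2$ and degree at most $n$. Take $\gamma=\gamma_{t,1}$, which is $2$-bounded. Define $s_1<s_2$ by $\gamma(s_i)=a_i$, with $t$ so large that $s_1\ge1$. Since $g(x)\ge\sigma x$ for $x\ge0$, we have $s_2-s_1=O(1/\sigma)$. Since $g\le2\sigma$ on $[a_i,a_i+\sqrt\sigma]$, the curve $\gamma$ stays in this interval for a time at least $\frac12\sigma^{-1/2}$. Put $I_i:=[s_i,s_i+\frac14\sigma^{-1/2}]\subset[1,t-1]$.

The function $S$ in \eqref{eq:cert} has degree at most $n$ in $y$. It satisfies $S(s,\gamma(s))=G(\gamma(s))$, and $\pa_sS+q\,\pa_yS\le L$ on $K_2$. Integrate this inequality along the segments from $\gamma(s-1)$ to $a_j$ and from $a_j$ to $\gamma(s+1)$. We obtain $|S(s,a_j)|\le C$ for $s\in[1,t-1]$, uniformly in $\sigma$. At $y=a_j$ the inequality gives
\begin{equation}\label{eq:well}
\pa_sS(s,a_j)+\Theta(\pa_yS(s,a_j))\le\sigma^2/2,\qquad\Theta(p):=\max_{|q|\le2}\big(pq-q^2/2\big)\ge0 .
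\end{equation}
Hence $\int_{I_i}\sum_j\Theta(\pa_yS(s,a_j))\dd s\le C$. As $|I_i|\to\infty$, there are $t_i\in I_i$ with $\pa_yS(t_i,a_j)\to0$ for all $j=1,\dots,n$. The polynomial $\pa_yS(t_i,\cdot)$ has degree at most $n-1$, so it tends to zero uniformly on $[0,1]$. Therefore $S(t_i,a_1)-G(a_i)\to0$ for $i=1,2$.

On the other hand, \eqref{eq:well} gives $S(t_2,a_1)-S(t_1,a_1)\le\frac12\sigma^2(t_2-t_1)\to0$. This is a contradiction, because $G(a_2)-G(a_1)$ has a positive limit as $\sigma\to0$.
\end{proof}

\begin{thebibliography}{LHPT08}

\bibitem[BM24]{BM24} M. Bansil and A.R. M\'esz\'aros. On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations. arXiv:2403.05412, 2024.

\bibitem[BCRB21]{BCRB21} E. Berthier, J. Carpentier, A. Rudi, and F. Bach. Infinite-dimensional sums-of-squares for optimal control. arXiv:2110.07396, 2021.

\bibitem[CS04]{CS04} P. Cannarsa and C. Sinestrari. \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}. Birkh\"auser, Boston, 2004.

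\bibitem[CF96]{CF96} N. Caroff and H. Frankowska. Conjugate points and shocks in nonlinear optimal control. \emph{Trans. Amer. Math. Soc.}, 348:3133--3153, 1996.

\bibitem[Fat08]{Fat08} A. Fathi. \emph{Weak KAM theorem in Lagrangian dynamics}. Tenth preliminary version, 2008.

\bibitem[FS04]{FS04} A. Fathi and A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation. \emph{Invent. Math.}, 155:363--388, 2004.

\bibitem[Gho01]{Gho01} M. Ghomi. Strictly convex submanifolds and hypersurfaces of positive curvature. \emph{J. Differential Geom.}, 57:239--271, 2001.

\bibitem[Goe05]{Goe05} R. Goebel. Convex optimal control problems with smooth Hamiltonians. \emph{SIAM J. Control Optim.}, 43:1787--1811, 2005.

\bibitem[KHJ16]{KHJ16} M. Korda, D. Henrion, and C.N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762, 2016.

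\bibitem[Kro96]{Kro96} V.F. Krotov. \emph{Global methods in optimal control theory}. Marcel Dekker, New York, 1996.

\bibitem[LHPT08]{LHPT08} J.B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.}, 47:1643--1666, 2008.

\bibitem[Roc70]{Roc70} R.T. Rockafellar. Generalized Hamiltonian equations for convex problems of Lagrange. \emph{Pacific J. Math.}, 33:411--427, 1970.

\bibitem[Rug91]{Rug91} R.O. Ruggiero. On the creation of conjugate points. \emph{Math. Z.}, 208:41--55, 1991.

\bibitem[TZ25]{TZ25} E. Tr\'elat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342, 2025.

\bibitem[Vin93]{Vin93} R. Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.}, 31:518--538, 1993.

\bibitem[Wil71]{Wil71} J.C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

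\bibitem[Yan14]{Yan14} M. Yan. Extension of convex function. \emph{J. Convex Anal.}, 21:965--987, 2014.

\bibitem[Zei83]{Zei83} V. Zeidan. Sufficient conditions for the generalized problem of Bolza. \emph{Trans. Amer. Math. Soc.}, 275:561--586, 1983.

\end{thebibliography}

\end{document}
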